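# On the Complexity of Counterfactual Decisions and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactual reasoning on structural causal models (SCMs) with missing equations, which represent either decisions to be optimized or unknown mechanisms. The known part of the model is a chain of treewidth at most 3, given by explicit tables, and a missing equation may read the entire observed history. Optimizing an interventional objective on such a model takes polynomial time. We classify every fixed utility function over the outcomes of finitely many worlds: optimizing it is in P, PSPACE-complete or NEXP-complete, depending on which worlds the utility couples. The last case arises whenever it couples two worlds in which the decision maker acts. Exact optimization is then hard even with one decision and bounded cardinalities. With polynomial cardinalities, approximation within a constant is NEXP-hard too. This separates counterfactual from interventional decision making without any complexity assumption. We finally consider models with one unknown, history-dependent mechanism whose interventional distributions are all known and tractable. It is NEXP-hard to tell whether such a model confines a probability of causation to $[0,\varepsilon]$ or permits every value in $[\varepsilon,1]$.

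## 1 Introduction

Causal questions are commonly sorted into three levels [Pearl, 2009]. An *associational* question asks how often treated patients recover. An *interventional* question asks how often patients would recover if we treated them. A *counterfactual* question asks whether a patient who died untreated would have recovered under treatment, written $\Pr(y_x\mid\bar x,\bar y)$. The last question calls for an SCM, in which each endogenous variable is a function of its causes and of exogenous noise. It can be answered on a *twin network*, which consists of two copies of the model that share their noise [Balke and Pearl, 1994].

Han, Chen and Darwiche [2023] asked whether the third level can be intractable when the first two are tractable. They proved that a network of treewidth $w$ has an $N$-world network of treewidth at most $N(w+1)-1$. For treewidth-based inference with a fixed number of worlds, the answer is therefore no.

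Their result presumes that every equation is known, which fails in two major uses of counterfactuals. In decision making, the equations of the actions form a policy that we must choose, for example to avoid harm [Richens et al., 2022] or to be fair [Kusner et al., 2017]. In partial identification, some equations are unknown and we seek the range of a query over all models that agree with the data [Tian and Pearl, 2000]. Do the levels remain equally tractable in these settings?

We show that one missing equation can separate them. Our models are fully observed Markov decision processes, written as SCMs with explicit tables. A policy may use the whole history of its own world. A utility scores the outcomes of several worlds, some following the policy (*acting* worlds) and others following default actions. Two worlds *interact* if the utility is not additive in their outcomes. We obtain the following classification of all fixed utilities.

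| Interactions involving an acting world | Example | Complexity |
|---|---|---|
| none | expected treatment effect | P |
| only with default worlds | probability of harm | PSPACE-complete |
| with another acting world | unit-level counterfactual fairness | NEXP-complete |

Since $\mathrm P\ne\mathrm{NEXP}$, the last row is intractable unconditionally.

We show in Section 3 that the worlds of a twin network can play a restricted two-player game. In Section 4 we prove that these games are NEXP-hard to approximate, which is our main technical result. We derive the classification in Section 5, together with lower bounds on approximation and on the memory of good policies. We turn to partially specified SCMs in Section 6.

The closest earlier work concerns decentralized control. Planning for two cooperating agents is NEXP-complete [Bernstein et al., 2002], even approximately [Rabinovich et al., 2003]. Those reductions check the agents through a joint state that each agent sees only in part. In our setting, each world is a fully observed process that the other cannot influence. If such processes also have independent noise, planning is in NP [Goldman and Zilberstein, 2004]. We show that shared noise alone restores the full complexity.

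Within causality, Dörfler et al. [2025] proved that certain satisfiability problems for the three levels are complete for $\mathrm{NP}^{\mathrm{PP}}$, PSPACE and NEXP. Their input is a formula, all three levels are hard, and the separation depends on those classes being distinct. Koch and Imai [2025] showed that additivity characterizes the *identifiable* counterfactual utilities. Our results give additivity a computational role, even when all mechanisms of the environment are known.

## 2 Technical Preliminaries

We next define our models and utilities, and review two-player games. All variables are discrete, and all proofs are in Appendix A.

### 2.1 Decision Models

**Definition 1.** A *decision model* $M$ has a treatment $X\in\{1,\dots,N\}$, states $S_1,\dots,S_n$, actions $A_1,\dots,A_n$, an outcome $Y$, and independent exogenous variables $U_0,\dots,U_n$ with rational distributions. Its equations are
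$$S_1=f_0(X,U_0),\qquad S_{t+1}=f_t(S_t,A_t,U_t)\quad(1\le t<n),\qquad Y=f_n(S_n,A_n,U_n).$$
All distributions and equations are given as tables, whose total size is $|M|$. The treatment is uniform and has its own exogenous parent.

The equations of the actions are missing. A *policy* supplies them as $A_t=\pi_t(X,S_1,\dots,S_t)$. When the actions are fixed, or depend only on the current state, we have a fully specified SCM of treewidth at most 3.

An equation is *monotone* if it is nondecreasing in its noise, for given total orders on the domains. A monotone equation is the usual inverse-CDF representation of a transition table.

Our constructions mostly use two kinds of transitions. A world *reads* $U_t$ if it copies $U_t$ into the leading coordinate of its next state. It *ignores* $U_t$ if its next state does not depend on $U_t$. An equation that uses only these two kinds is monotone under the lexicographic order.

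### 2.2 Counterfactual Utilities

**Definition 2.** A *counterfactual utility* consists of a function $R:\mathcal Y^N\to\mathbb Q$, where $\mathcal Y$ is the finite domain of $Y$, and a set $\mathbf C\subseteq\{1,\dots,N\}$ of *acting worlds*. World $i$ results from the intervention $X=i$. Acting worlds follow the policy. In the other worlds, called *default worlds*, each action is set to a designated value. All worlds share the exogenous variables. If $Y_i$ is the outcome of world $i$, then
$$\mathrm{opt}(M)=\max_\pi\ \mathbb E\,[R(Y_1,\dots,Y_N)].$$

We regard the utility as fixed. Its *optimization problem* is to decide whether $\mathrm{opt}(M)\ge\theta$, given $M$ and a rational $\theta$. Randomized policies are mixtures of deterministic ones, so they do not increase the optimum.

### 2.3 Two-Player Games

In a two-player game, a referee draws a pair of questions and sends one to each player. The players answer without communicating. They win if the questions and answers satisfy a given condition. The *value* $\mathrm{val}(G)$ is their best winning probability.

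In the repeated game $G^k$, the players receive $k$ independent pairs of questions at once and must win all $k$ copies. The parallel repetition theorem [Raz, 1998; Holenstein, 2009] provides an absolute constant $c_0>0$ with the following property. If answers have at most $b$ bits and $\mathrm{val}(G)\le1-\gamma$, then
$$\mathrm{val}(G^k)\le\exp(-c_0\gamma^3k/b).\tag{1}$$

## 3 Twin Networks as Games

Consider a patient who develops a symptom with probability $1/2$. Without treatment, the symptom settles the outcome. With treatment, it fades and a final action settles the outcome. A policy that remembers the symptom can make the two outcomes agree with probability 1. A policy that sees only the final state achieves $1/2$.

The past matters here because it is evidence about the other world. If the policy acts in both worlds, it must coordinate with itself using two partial records of the same noise. The analogy between counterfactual worlds and separated players is known from Bell inequalities [Robins et al., 2015]. We next describe games that a small twin network can play.

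**Definition 3.** A *reader* is a deterministic automaton that scans a string $\omega\in\{0,1\}^\ell$ once, using tables that may depend on the position. At each position, its state determines whether it reads or skips the bit. Its *view* is $\omega$ with the skipped bits erased.

**Definition 4.** A *view system* $\Gamma$ consists of a length $\ell$, a label set $\Sigma$ and a bipartite multigraph. Each vertex has a reader. Each edge $e$ has a reader that reads every bit and whose final state specifies a nonempty relation $K_e(\omega)\subseteq\Sigma^2$. All of these are given as tables.

A *labeling* assigns to each vertex a label that is a function of its view. The *value* $\mathrm{val}(\Gamma)$ is the maximum, over labelings, of the probability that the endpoint labels of a uniform edge $e$ lie in $K_e(\omega)$, for uniform $\omega$.

We associate a game $G_\Gamma$ with $\Gamma$ in the manner of Fortnow et al. [1994]. The referee draws an edge $e$, a string $\omega$ and one of the two sides of the graph. Player 1 receives $(e,\omega)$ and answers with a pair in $K_e(\omega)$. Player 2 receives the endpoint of $e$ on the chosen side, together with its view, and answers with a label. They win if they agree on this endpoint.

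A strategy for Player 2 is a labeling. When it violates the edge, Player 1 must disagree with it on at least one side. Hence
$$\mathrm{val}(\Gamma)\le\mathrm{val}(G_\Gamma)\le\tfrac12\big(1+\mathrm{val}(\Gamma)\big).\tag{2}$$

**Theorem 1.** *Fix $k\ge1$. A view system $\Gamma$ can be converted in polynomial time into a decision model with two acting worlds and a binary outcome such that:*

1. *Only one action has any effect, and the cardinalities are bounded independently of $\ell$.*
2. *Every equation other than $f_0$ is monotone. So is $f_0$ if $k=1$ and $\Gamma$ has one edge.*
3. *Every policy has $\Pr(Y_1=1)=|\Sigma|^{-2k}$ and $\Pr(Y_2=1)=|\Sigma|^{-k}$.*
4. $\max_\pi\Pr(Y_2=1\mid Y_1=1)=\mathrm{val}(G_\Gamma^k)$.

The policy has no effect on the distribution of either outcome. It affects only how the two outcomes are coupled.

## 4 The Hardness of View Systems

General two-player games capture NEXP, but their referees may compute arbitrary questions from secret randomness and run long computations on the answers. In a view system, the long part of each question is only a subsequence of one random string, and the referee scans this string once with little memory. The next result shows that this is enough.

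**Theorem 2.**

*(a) Deciding whether $\mathrm{val}(\Gamma)=1$ is NEXP-hard, even for systems with one edge and with label and state sets of constant size.*

*(b) For some constant $\gamma>0$, it is NEXP-hard to distinguish $\mathrm{val}(\Gamma)=1$ from $\mathrm{val}(\Gamma)\le1-\gamma$. This holds with three labels and with equality and inequality as the only relations.*

Part (a) adapts the tiling reduction of Bernstein et al. [2002]. It cannot give hardness of approximation, because a faulty tiling is exposed with exponentially small probability.

Part (b) expresses an exponentially large satisfiability problem through polynomial identities that can all be checked at one random point. The degrees of the polynomials are tested by hiding one coordinate of this point, which a reader can do by skipping. A reader need not remember what it has seen, so polynomially many repetitions require no additional states. A proof of proximity then reduces the referee's computation to maintaining one parity bit.

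## 5 Counterfactual Decisions with Any Number of Worlds

We now classify all counterfactual utilities.

**Definition 5.** Distinct worlds $i$ and $j$ *interact* if, for some fixed outcomes of the other worlds, there are outcomes $a,a'$ of $i$ and $b,b'$ of $j$ with
$$R(a,b)-R(a,b')-R(a',b)+R(a',b')\ne0.$$

**Theorem 3.** *The optimization problem of a fixed counterfactual utility is:*

*(a) in P, if no acting world interacts with any other world;*

*(b) PSPACE-complete, if some acting world interacts with a default world but no two acting worlds interact;*

*(c) NEXP-complete, if two acting worlds interact.*

*Both hardness results hold when all equations are monotone. In (c), one may further require that only one action has any effect and that all cardinalities are bounded by a constant.*

The last restriction is the most favorable setting for the bounds of Han et al. [2023]. Once the actions are fixed, a counterfactual query on such a model takes a linear number of arithmetic operations.

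For binary outcomes, the treatment effect $y_1-y_2$ falls under (a). The harm-averse utility $y_1-\lambda\mathbf 1[y_1<y_2]$ falls under (b) for every $\lambda>0$ when world 2 is a default world. It compares complete trajectories, unlike the per-step harm penalty of Li et al. [2026]. When both worlds act, the fairness utility $\mathbf 1[y_1=y_2]$ falls under (c). So does every nonadditive benefit function in the sense of Li and Pearl [2019].

Approximation does not remove the difficulty.

**Theorem 4.** *For every utility in case (b) or (c), there is an $\varepsilon>0$ for which the following holds on models with polynomial cardinalities.*

- *In case (b), approximating $\mathrm{opt}(M)$ within additive error $\varepsilon/|M|^2$ is PSPACE-hard.*
- *In case (c), there is a constant $\theta$ such that distinguishing $\mathrm{opt}(M)=\theta$ from $\mathrm{opt}(M)\le\theta-3\varepsilon$ is NEXP-hard. This holds with one effective action, which has six values, and with all equations other than $f_0$ monotone.*

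A policy has *$b$ bits of memory* if it keeps a variable with $2^b$ values, and both the update of this variable and the action depend only on its value, $t$, $X$ and $S_t$. No memory is needed in case (a). Since $N$-world networks evaluate small policies efficiently, Theorem 4 also implies that good policies can require a large memory.

**Corollary 1.** *For every utility in case (c), there are $\varepsilon,c>0$ such that:*

1. *No deterministic algorithm approximates $\mathrm{opt}(M)$ within $\varepsilon$ in time $O(2^{|M|^c})$.*
2. *For infinitely many models, every policy within $\varepsilon$ of the optimum needs more than $|M|^c$ bits of memory.*

Our constructions need worlds that ignore some of their noise. When the noise can always be recovered, the $N$-world network solves the problem for every utility. A similar use of counterfactual states appears in Wang et al. [2025].

**Theorem 5.** *For every fixed utility, $\mathrm{opt}(M)$ can be computed in polynomial time on models in which $f_0,\dots,f_{n-1}$ are injective in their noise for all values of their other arguments.*

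Thus strictly monotone equations make case (c) tractable, while weakly monotone equations leave it NEXP-complete.

## 6 Counterfactual Bounds for Partially Specified SCMs

A missing equation may also describe a mechanism that we do not know. Bounding queries on partially specified SCMs is known to be NP-hard even on polytrees [Zaffalon et al., 2021]. We consider a setting with no confounding in which every interventional distribution is known.

Take a decision model with binary $X$ and $Y$ and one effective action $A$, and delete the other actions. Call an SCM *compatible* with this model if it supplies an equation for $A$ such that:

- the parents of $A$ are $X$, the preceding states and a new independent exogenous variable; and
- $A$ is uniformly distributed for every instantiation of its endogenous parents.

All compatible SCMs have the same associational and interventional distributions over endogenous variables. These are the distributions obtained by drawing $A$ independently of the history, so they can be queried in polynomial time on a network of treewidth at most 3. The dependence of $A$ on its many parents is visible only across worlds.

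**Theorem 6.** *Fix $0<\varepsilon<1$. Given such a model, with polynomial cardinalities, let $I$ be the set of values of $\Pr(y_x\mid\bar x,\bar y)$ over the compatible SCMs. It is NEXP-hard to distinguish*
$$I\supseteq[\varepsilon,1]\qquad\text{from}\qquad I\subseteq[0,\varepsilon].$$
*This holds even when $\Pr(\bar x,\bar y)$ is a positive constant that depends only on $\varepsilon$.*

Consequently, every deterministic polynomial-time method that returns valid upper bounds must return the trivial bound 1 on some models whose sharp bound is at most $\varepsilon$.

## 7 Conclusion

We classified the complexity of counterfactual decision making on explicit, chain-structured SCMs with history-dependent policies. The polynomial relation between interventional and counterfactual inference does not extend to decisions or to bounds. One missing equation can already make the counterfactual problem NEXP-hard, even approximately.

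Two approximation questions remain open. We have not determined the complexity of constant additive error in case (b). We have also not determined it in case (c) when the cardinalities are bounded by a constant.

## A Proofs

### Proof of Theorem 1

Fix a finite set $B$ with a surjection onto $\Sigma$ and a surjection onto each relation that occurs in $\Gamma$. The choice $B=\Sigma^2$ always works. An element of $B$ then encodes a legal answer for either player.

The state always records $X$, and the model proceeds in four phases.

1. The variable $U_0$ consists of $k$ independent uniform choices of an edge and a side. World 1 stores the $k$ edges. World 2 stores the $k$ chosen endpoints.
2. The next $k\ell$ noise variables are fair bits that spell strings $\omega^1,\dots,\omega^k$. World 1 reads every bit, runs the reader of its $j$th edge on $\omega^j$, and keeps the final state. World 2 runs the reader of its $j$th vertex on $\omega^j$, reading or ignoring each bit as this reader dictates.
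3. The only effective action, $A\in B^k$, is taken. Each world decodes it into $k$ answers.
4. In the same transition, both worlds read a uniform $(r^1,\dots,r^k)\in(\Sigma^2)^k$. World 1 has outcome 1 iff its answers are $r^1,\dots,r^k$. World 2 has outcome 1 iff, for every $j$, its $j$th answer is the component of $r^j$ on the side of its $j$th vertex.

The outcome is stored in the last state and copied to $Y$. The first two claims follow from the construction. In particular, with one edge and $k=1$, the variable $U_0$ is just the side, which world 1 ignores and world 2 reads.

At the time of the decision, the history of world $i$ determines, and is determined by, the question of Player $i$ in $G_\Gamma^k$. Every policy therefore induces a pair of strategies, and every pair of strategies arises this way.

The values $r^j$ are independent of the questions and answers, which gives the third claim. It also shows that conditioning on $Y_1=1$ does not change the distribution of the questions and answers. Under this condition, $Y_2=1$ holds exactly when all $k$ copies are won. ∎

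### Proof of Theorem 2(a)

Take a nondeterministic one-tape machine for a NEXP-complete language. Modify it to expect an input of length $s$, followed by an end marker, in cells $2^0,2^1,\dots,2^s$. It first gathers these symbols, which takes $2^{O(s)}$ steps.

The standard tableau construction [Papadimitriou, 1994] gives a fixed tile set $\Sigma$, nonempty horizontal and vertical relations, and a polynomial $p=p(s)>s$. The input is accepted iff the $2^p\times2^p$ square can be tiled with a prescribed bottom row. This row has a start tile in column 0, the input and end marker in columns $2^0,\dots,2^s$, and blanks elsewhere.

Let $\omega\in\{0,1\}^{4p}$ interleave the coordinates of two cells, least significant bits first. The graph is a single edge, whose $i$th endpoint reads only the $i$th cell.

With constantly many states, the reader of the edge determines whether the second cell equals the first, is its right neighbor, or is its upper neighbor. It also determines the prescribed tile of the first cell, if there is one. To do so, it checks whether the row is zero and whether the column is zero or a power of two. In the last case, its position-dependent table supplies the tile.

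For equal cells, the relation is equality, restricted to the prescribed tile if there is one. For the two kinds of neighbors, it is the horizontal or vertical relation. Otherwise it is $\Sigma^2$. A labeling has value 1 iff both endpoints use the same valid tiling. ∎

### Proof of Theorem 2(b)

We use three published results in addition to (1). We write $\mathrm{dist}$ for the fraction of positions at which two strings or functions differ.

**Oracle satisfiability** [Babai et al., 1991]. The following problem is NEXP-complete. Given a Boolean formula $\varphi$, is there a Boolean function $T$ such that
$$\varphi(z,b_1,b_2,b_3,T(b_1),T(b_2),T(b_3))$$
holds for all bit strings $z,b_1,b_2,b_3$ of the specified lengths?

**Proofs of proximity** [Ben-Sasson et al., 2006; Dinur and Reingold, 2006]. For every $\rho>0$, there are $\kappa>0$ and a polynomial-time algorithm that converts a circuit into a 3-CNF over its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has distance at least $\rho$ from every accepted input, then each of its extensions violates at least a $\kappa$ fraction of the clauses.

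**Codes** [Justesen, 1972]. For some $\beta>0$, binary linear codes with relative distance at least $\beta$ can be constructed in polynomial time for every message length.

We also need the low-degree test along axis-parallel lines of Babai et al. [1991]. We prove the version we use, following the approach of Feige et al. [1994].

**Lemma 1.** *Let $d\ge1$ and $\eta=1/(10(d+1))$, and let $F$ be a field with $q\ge md/\eta$ elements. Suppose $g,g_1,\dots,g_m:F^m\to F^r$, where $g_i$ has degree at most $d$ on every line parallel to axis $i$. If*
$$\delta:=\sum_i\mathrm{dist}(g,g_i)\le\eta/2,$$
*then $g$ is within $3\eta$ of a polynomial map $P$ with degree at most $d$ in each variable.*

*Proof.* We first show, in any dimension $k\le m$ and for any such $P$, that
$$\alpha:=\mathrm{dist}(g,P)\le\tfrac12\quad\text{implies}\quad\alpha\le2(\delta+\eta).\tag{3}$$
Pass from a uniform point to an independent uniform point by resampling one coordinate at a time. At step $i$, the two points lie on a line where $g_i-P$ is either identically zero or has at most $d$ zeros. Hence the truth of $g=P$ changes at this step with probability at most $2\,\mathrm{dist}(g,g_i)+2d/q$. Summing over the steps gives $2\alpha(1-\alpha)\le2(\delta+\eta)$, which proves (3).

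We next show by induction on the dimension $k\le m$ that $\delta\le\eta(1-d/q)^k$ implies the existence of a $P$ within $2(\delta+\eta)$ of $g$. The case $k=0$ is trivial.

For the inductive step, let $\delta(t)$ be the sum of the $k$ distances measured on the slice $x_k=t$. Its mean is $\delta$, so each of its $d+1$ smallest values is at most
$$\delta/(1-d/q)\le\eta(1-d/q)^{k-1}.$$
Apply the inductive hypothesis to $g,g_1,\dots,g_{k-1}$ on each of these slices. By the triangle inequality, the resulting polynomial is within $2(\delta(t)+\eta)\le4\eta$ of $g_k$ on its slice.

Let $P$ interpolate these $d+1$ polynomials in $x_k$. If $P$ and $g_k$ agree at the $d+1$ selected points of a line parallel to axis $k$, they agree on the whole line. Thus $\mathrm{dist}(g,P)\le\eta+4\eta(d+1)\le1/2$, and (3) completes the induction.

Finally, $(1-d/q)^m\ge1-\eta\ge1/2$ and $2(\eta/2+\eta)=3\eta$. ∎

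**Lemma 2.** *It is NEXP-hard to distinguish value 1 from value at most $1/2$ for games of the following form. The referee draws a uniform $\omega\in\{0,1\}^\ell$. The questions are the views of two given readers. The answers are strings $a_1,a_2\in\{0,1\}^\ell$, and a given circuit on $(a_1,a_2,\omega)$ decides whether the players win.*

*Proof.* Start from oracle satisfiability, and call the last three arguments of the formula $t_1,t_2,t_3$. Conjoin the conditions $b_1=b_2\Rightarrow t_1=t_2$ and $b_1=b_3\Rightarrow t_1=t_3$. The three occurrences of $T$ may now be treated as separate functions.

We thus have a formula $\varphi(x,t_1,t_2,t_3)$, with $x\in\{0,1\}^m$, and sets $I_1,I_2,I_3$ of coordinates. The instance is positive iff there are Boolean functions $T_j$, each depending only on the coordinates in $I_j$, that satisfy $\varphi$ for every $x$. By adding unused coordinates, assume $m$ is a power of two.

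Let $L\ge2$ bound the size of $\varphi$. Arithmetizing $\neg\varphi$ over $\mathbb F_2$ gives an efficiently computable polynomial $\Phi$ of degree at most $L$. On Boolean inputs, it vanishes exactly when $\varphi$ holds. Put $d=Lm$, take $\eta$ as in Lemma 1, and let $F$ be the smallest field of characteristic 2 with $q\ge md/\eta$ elements.

We certify vanishing on the Boolean cube as in Ben-Sasson and Sudan [2008]. Say that a vector $a=(t_1,t_2,t_3,(w_{j,i}))\in F^{4m+3}$ *fits* a point $x\in F^m$ if
$$\Phi(x,t_1,t_2,t_3)=\sum_{i=1}^m(x_i^2-x_i)w_{0,i},\qquad t_j^2-t_j=\sum_{i=1}^m(x_i^2-x_i)w_{j,i}\quad(j=1,2,3).\tag{4}$$

*The basic game.* The referee draws $i\in\{1,\dots,m\}$ and $x\in F^m$ uniformly. The first player receives $x$ and answers with $a\in F^{4m+3}$. The second receives $i$ and every coordinate of $x$ except $x_i$. It answers with a vector $p$ of $4m+3$ univariate polynomials of degree at most $d$. They win iff:

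- $a$ fits $x$;
- $p(x_i)=a$; and
- for $j=1,2,3$, the $j$th component of $p$ is constant whenever $i\notin I_j$.

*Completeness.* On a positive instance, substitute the multilinear extension of $T_j$ for $t_j$. The left sides of (4) become polynomials of degree at most $d$ that vanish on $\{0,1\}^m$. Division by the polynomials $x_i^2-x_i$ leaves multilinear remainders that vanish on the cube and are therefore zero. The quotients give polynomials $w_{j,i}$ of degree at most $d$. The players always win by answering according to these polynomials.

*Soundness.* Suppose the players lose with probability at most $\eta/(2m)$. We may assume that the third condition always holds, since an answer that violates it always loses. Let $g(x)$ be the first player's answer, and let $g_i(x)$ be the second player's answer evaluated at $x_i$. Then $\sum_i\mathrm{dist}(g,g_i)\le\eta/2$, so Lemma 1 gives a polynomial map $P$ within $3\eta$ of $g$.

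The vector $P(x)$ fits $x$ with probability at least $1-4\eta>1/2$. After substituting $P$, each equation in (4) has total degree at most $Lmd=d^2<q/2$. By the Schwartz–Zippel lemma, these equations hold identically. On the Boolean cube, $P_1,P_2,P_3$ are therefore Boolean and satisfy $\varphi$.

If $i\notin I_j$, the $j$th component of $g_i$ does not depend on $x_i$, and it is within $4\eta$ of $P_j$. Resampling $x_i$ thus leaves $P_j$ unchanged with probability at least $1-8\eta>1/2$. By the Schwartz–Zippel lemma again, $P_j$ does not depend on $x_i$. The instance is positive.

*Repetition.* The answer lengths and $2m/\eta$ are polynomially bounded. By (1), polynomially many repetitions reduce the value on negative instances to at most $1/2$.

Let $\omega$ list the pairs $(i,x)$ of all repetitions in binary. The first reader skips each index $i$. The second stores the current index, skips the bits of $x_i$ and reads everything else. Both have $O(m)$ states. Finally, pad the answers and $\omega$ to a common length with bits that the circuit and both readers disregard. ∎

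*Proof of Theorem 2(b).* We convert the game of Lemma 2 into a view system in three steps.

*Step 1: a formula.* Let $E$ be a binary linear code of relative distance at least $\beta$ on $\ell$-bit messages. A polynomial-size circuit recognizes the words
$$\big(E(a_1),E(a_2),E(\omega)\big)\quad\text{such that }(a_1,a_2,\omega)\text{ wins}.$$
Let $\psi$ be its proof-of-proximity formula for $\rho=\beta/6$.

Call a family of assignments to $\psi$, indexed by $\omega$, *admissible* if the first block depends only on the first view, the second block depends only on the second view, and the third block equals $E(\omega)$. Auxiliary variables may depend on all of $\omega$. If the game has value 1, some admissible family satisfies $\psi$ for every $\omega$.

Suppose the value is at most $1/2$, and take any admissible family. Decoding its first two blocks to nearest codewords gives strategies for the two players, which lose for at least half of the strings $\omega$. For each such $\omega$, the input word has distance at least $\beta/6$ from every accepted word. Otherwise, each block would have distance less than $\beta/2$ from the corresponding block of an accepted word, and the decoded triple would win. The expected fraction of violated clauses is therefore at least $\kappa/2$.

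*Step 2: a coloring problem.* Apply the standard reduction from 3-CNF to 3-coloring [Garey et al., 1976]. It has a palette triangle on the vertices *true*, *false* and *neutral*, and a triangle on $z$, $\neg z$ and *neutral* for each variable $z$. Each clause has a gadget of constant size. A proper coloring of the triangles extends to this gadget iff one of its literals has the color of *true*.

For each variable $z$ of the third block, add two *conditional edges*. The edge from $z$ to *false* is present when the corresponding bit of $E(\omega)$ is 1. The edge from $z$ to *true* is present when this bit is 0. All other edges are always present.

The palette vertices skip every bit. The vertices $z$ of the first and second blocks use the first and second readers. All remaining vertices read every bit.

For each clause, form a *group* consisting of fresh copies of the edges of its gadget, the palette, and the triangles and conditional edges of its variables. The size of a group is at most an absolute constant $h$. Our multigraph is the union of these groups.

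An admissible family that always satisfies $\psi$ yields a coloring that respects the views and is proper on all present edges. Conversely, take any coloring that respects the views. Set the third block to $E(\omega)$, and make every other variable true iff it has the color of *true*. This family is admissible, because the colors of the palette do not depend on $\omega$. A clause is satisfied whenever all present edges in its group are properly colored. On negative instances, the expected fraction of edges that are present and improperly colored is therefore at least $\kappa/(2h)$.

*Step 3: a view system.* Subdivide every edge $uv$ by a new vertex $w$ that reads every bit. The graph becomes bipartite. Require different labels on $uw$. On $vw$, require equal labels if $uv$ is present and different labels otherwise. With three labels, some label for $w$ meets both requirements exactly when $uv$ is absent or properly colored.

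Each bit of $E(\omega)$ is a parity of bits of $\omega$, so a two-state reader computes each relation. The resulting system has value 1 on positive instances and at most $1-\kappa/(4h)$ on negative ones. ∎

### Proofs of Theorems 3 and 4

**Upper bounds.** A nondeterministic machine can guess the exponentially large table of a policy and evaluate it by enumerating the noise. The problem is therefore always in NEXP.

Suppose no two acting worlds interact, and let $\mathbf D$ be the set of default worlds. Fix a reference outcome. The change in $R$ when coordinate $i$ moves from this outcome to $y_i$ does not depend on any coordinate that does not interact with $i$. Moving the acting coordinates one at a time gives
$$R(y)=R_0(y_{\mathbf D})+\sum_{i\in\mathbf C}R_i(y_i,y_{\mathbf D}).$$
The expectation of $R_0$ does not depend on the policy, and it can be computed in polynomial time on the $N$-world network. The remaining terms can be maximized separately because the policy sees $X$.

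In case (a), $R_i$ depends only on $y_i$, so backward induction over the states maximizes its expectation in polynomial time.

In case (b), traverse the histories of world $i$ depth first. At each history, keep the joint probability of that history and each tuple of current default states. Maximize over actions and sum over next states. The recursion depth, table sizes and bit lengths are polynomial, so the problem is in PSPACE.

**Passing to an arbitrary utility.** Consider a two-world model with binary outcomes $H_1,H_2$ whose marginals do not depend on the policy. Let worlds $i$ and $j$ interact under $R$, and let $\Delta$ be the nonzero expression in Definition 5. By exchanging $a$ and $a'$ if necessary, assume $\Delta>0$.

Let world $i$ simulate the first world, with outcome $a$ if $H_1=1$ and $a'$ otherwise. Let world $j$ simulate the second, with outcomes $b$ and $b'$. Every other world ignores all noise and produces its fixed outcome from Definition 5. Expanding $R$ as a bilinear function of $H_1,H_2$ gives
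$$\mathbb E[R]=\theta_0+\Delta\Pr(H_1=1,H_2=1).\tag{5}$$
Here $\theta_0$ is determined by $R$ and the two marginals. This conversion preserves monotonicity.

**Hardness in case (c).** Choose two interacting acting worlds and apply Theorem 1 with $k=1$. Equation (5) gives
$$\mathrm{opt}(M)=\theta_0+\Delta\,|\Sigma|^{-2}\,\mathrm{val}(G_\Gamma).$$
Theorem 2(a) and (2) now prove Theorem 3(c), with monotone equations, bounded cardinalities and one effective action.

With Theorem 2(b), the optimum is either $\theta=\theta_0+\Delta/9$ or at most $\theta-\Delta\gamma/18$. We may take $B$ to be the six permutations $\sigma$ of $\{1,2,3\}$. Decode $\sigma$ as the label $\sigma(1)$, as the equal pair $(\sigma(1),\sigma(1))$, or as the unequal pair $(\sigma(1),\sigma(2))$. This proves Theorem 4 in case (c).

**Hardness in case (b).** We hide a random clause from the policy, as do Papadimitriou and Tsitsiklis [1987]. Since the actions cannot affect the world that holds this clause, we test them through the noise they reveal.

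Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [Shamir, 1992]. Let the prover append the gate values of the verifier's final computation. We obtain a 3-CNF with $s$ clauses over bits $z_1,\dots,z_m$, which are set in order, each by the prover or by a fair coin. Let $\mu$ be the best expected fraction of satisfied clauses. Then $\mu=1$ on positive instances and $\mu\le1-1/(2s)$ on negative ones.

Let world 1 be acting and world 2 be a default world. The model proceeds as follows.

1. The variable $U_0$ is a uniform clause $J$. World 2 reads and stores it, and world 1 ignores it.
2. For each $t$, world 1 sets $z_t$ by an action or by reading a fair coin, as the proof system prescribes. Two more fair bits follow, called the *keys* of $z_t$ and $\neg z_t$. World 1 reads the key of the true literal and ignores the other. World 2 reads and stores only the keys of the three literals of $J$.
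3. Both worlds read an independent uniform clause $J'$.
4. World 1 takes an action $(i,b)\in\{1,2,3\}\times\{0,1\}$. Both worlds then read a uniform pair $(i^*,b^*)$ from the same set.

Let $H_1=1$ iff $(i,b)=(i^*,b^*)$. Let $H_2=1$ iff $J=J'$ and the key of the $i^*$th literal of $J$ is $b^*$. The model is monotone and has polynomial size. Its marginals are $1/6$ and $1/(2s)$ under every policy.

The clause $J$ is independent of the keys and of the history of world 1. Hence
$$\Pr(H_1=1,H_2=1)=\frac1{6s}\Pr(b\text{ is the key of the }i\text{th literal of }J').$$
Given this history, the keys of true literals are known and the keys of false literals are fair bits. The best guess succeeds with probability 1 if $J'$ is satisfied and $1/2$ otherwise.

The keys that world 1 reads are independent fair bits, also independent of the coins. Conditioning on them turns a policy into an ordinary prover, so they cannot raise the expected fraction of satisfied clauses above $\mu$. Every prover can also be implemented by a policy. Therefore
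$$\max_\pi\Pr(H_1=1,H_2=1)=\frac{1+\mu}{12s}.$$
By (5), the optima in the positive and negative cases differ by at least $\Delta/(24s^2)$. Since $|M|\ge s$, both theorems follow in case (b). ∎

### Proof of Corollary 1

By the nondeterministic time hierarchy theorem [Seiferas et al., 1978], some language lies in $\mathrm{NTIME}(2^{z^2})$ but not in $\mathrm{NTIME}(2^{O(z)})$, where $z$ is the input length. Theorem 4 reduces it to models of size at most $z^a$, for some $a$ and all $z\ge2$. Take $c=1/a$, and take $\varepsilon$ and $\theta$ from that theorem.

An algorithm contradicting the first claim would decide the language in time $2^{O(z)}$.

If the second claim fails, all but finitely many models have a policy within $\varepsilon$ of the optimum that uses at most $|M|^c\le z$ bits of memory. Handle the exceptions by table lookup, and otherwise guess the tables of such a policy. The completed SCM has constant treewidth and cardinalities $2^{O(z)}$. Its expected utility can therefore be computed in time $2^{O(z)}$ on the $N$-world network [Han et al., 2023]. Accept iff this utility is at least $\theta-\varepsilon$. This places the language in $\mathrm{NTIME}(2^{O(z)})$, a contradiction. ∎

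### Proof of Theorem 5

Consider a central controller that sees all past noise and chooses the actions of all acting worlds. It can imitate any policy. It faces a Markov decision process on $N$-tuples of states, so backward induction finds, in polynomial time, an optimal controller that uses only the time and the current tuple.

Each acting world can reproduce its part of this controller. From $X$ and $S_1$, it recovers $U_0$ and hence the first tuple. If it knows the tuple at time $t$, it knows all the actions at time $t$. Its own next state then reveals $U_t$ and hence the next tuple. The two optima are therefore equal. ∎

### Proof of Theorem 6

Apply Theorem 1 to the systems of Theorem 2(b), with $B$ the set of permutations described above. By (1) and (2), we can choose a constant $k$ such that $3^{-k}\le\varepsilon$ and $\mathrm{val}(G_\Gamma^k)\le\varepsilon$ on negative instances.

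Write $H_1,H_2$ for the outcomes in Theorem 1. Let $\bar x$ and $x$ denote $X=1$ and $X=2$. Relabel the outcomes so that $Y=\bar y$ iff $H_1=1$ in world 1, and $Y=y$ iff $H_2=1$ in world 2. Since $X$ is independent of the remaining noise,
$$\Pr(y_x\mid\bar x,\bar y)=\Pr(H_2=1\mid H_1=1),\qquad\Pr(\bar x,\bar y)=\tfrac12\,9^{-k}.$$

Every compatible equation for $A$ is a mixture of deterministic policies. All policies give the conditioning event the same probability, so the query is linear in the mixture. It follows that $I$ is an interval, and that $I\subseteq[0,\varepsilon]$ on negative instances.

On a positive instance, take a policy that always wins, and extend it arbitrarily to impossible histories. We permute its colors at random, as in the zero-knowledge proof of Goldreich et al. [1991]. Let the new exogenous variable consist of independent uniform permutations $\tau^1,\dots,\tau^k$. Replace each action $(\sigma^1,\dots,\sigma^k)$ by
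$$(\tau^1\circ\sigma^1,\dots,\tau^k\circ\sigma^k).$$
This action is uniform for every history, so the SCM is compatible. Both worlds apply the same permutations to their labels, so they still always win. Hence $1\in I$.

Finally, consider the compatible SCM whose new exogenous variable assigns an independent uniform action to each history. The two worlds have different histories because $X$ differs. The answers of world 2 are then uniform and independent of everything else, so the query equals $3^{-k}$. Thus $I\supseteq[3^{-k},1]\supseteq[\varepsilon,1]$. ∎
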